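# Spectral Ensemble Clustering via Weighted K-Means: A Proof by Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral Ensemble Clustering (SEC) fuses several partitions of a data set through a normalized cut of their co-association matrix. Liu, Wu, Liu, Tao and Fu showed that this problem is equivalent to weighted K-means on a rescaled binary matrix. We give a simpler proof. Expanding one square shows that a certain set function is additive. Its sum over single instances gives the K-means cost, and its sum over clusters gives the spectral objective. Since the centers are arbitrary throughout, no separate argument for the optimality of centroids is needed. We obtain the exact relation between the two optimal values and a correspondence between optimal solutions in both directions.

**Index Terms**—Consensus clustering, normalized cut, co-association matrix, weighted K-means, additive set function

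## 1 Introduction

Consensus clustering combines several *basic partitions* of a data set into one. One family of methods counts how often each pair of instances is grouped together and then cuts the resulting co-association graph [1]. A second family encodes the labels as binary vectors and runs a form of K-means on them [2]. The first handles a matrix of quadratic size, while the second needs only the labels.

The main theorem of Liu et al. [3, Theorem 1] connects the two families. It says that the normalized cut of the co-association graph is a weighted K-means problem with explicit points and weights. The published proof uses a projection matrix for each cluster, trace identities and a block-diagonal assembly. A shorter scalar calculation is also known (Section 2.2). Both evaluate the cost at the centroids of a fixed partition. The theorem, however, concerns the cost in which every instance chooses its nearest center. To reach that cost, one must also show that no choice of centers beats the centroids.

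We replace the calculation and this extra argument by a single observation. Our contributions are twofold. First, we prove the full theorem from the additivity of one set function, without relying on any cited result. Second, we show by an example that the resulting correspondence between optimal solutions cannot be stated in terms of centroids alone. The example plays no part in the proof.

## 2 Related Work

We review the earlier proofs and the ideas that our argument borrows.

### 2.1 Proofs by Traces

The link between normalized cuts and weighted K-means is due to Bach and Jordan [4] and to Dhillon, Guan and Kulis [5]. Liu et al. [3, Appendix A] follow the trace calculation of [5]. They add that the co-association matrix has an explicit sparse factorization, which makes a kernel unnecessary. We use the same factorization.

### 2.2 Proofs by Substitution

The shortest earlier route we know substitutes the centroid into the K-means cost and merges the cross term with the quadratic term. Tang et al. [6, Eqs. (32)–(42)] take this route for general normalized cuts. Liu et al. use it to derive their utility function [3, Appendix B], and Candel [7] gives an unweighted version for binary label vectors. This route is our main point of comparison.

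### 2.3 Classical Ingredients

Our identity (4) is a form of the König–Huygens decomposition of a sum of squares, and we claim no novelty for it as a formula. Describing clusters by statistics that add under union is familiar from BIRCH [8]. Replacing a quadratic ratio by a linear expression underlies the kernel bounds of [6] and the quadratic transform of [9]. The passage between partitions and nearest centers is standard; see, for example, [10, Appendix A]. What we contribute is the arrangement of these ideas into one additivity argument.

## 3 Spectral Ensemble Clustering

Let $X$ be a set of $n$ instances. Let $\pi_1,\dots,\pi_r$ be basic partitions of $X$, with labels $\pi_i(x)\in\{1,\dots,K_i\}$. The *co-association matrix* and the *weights* are

$$\mathbf S(x,y)=\#\{i:\pi_i(x)=\pi_i(y)\},\qquad w(x)=\sum_{y\in X}\mathbf S(x,y)\ge r.$$

The weight $w(x)$ is written $w_{b(x)}$ in [3]. Let $\mathbf D$ be the diagonal matrix of the weights.

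Fix $K\le n$. A *consensus partition* $\pi$ divides $X$ into $K$ nonempty clusters $C_1,\dots,C_K$. Let $\mathbf H=[\mathbf H_1,\dots,\mathbf H_K]$ have their indicator vectors as columns. SEC is the problem

$$\max_\pi\ \frac1K\,T(\pi),\qquad T(\pi)=\operatorname{tr}\big(\mathbf Z^\top\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}\mathbf Z\big),\tag{1}$$

where $\mathbf Z=\mathbf D^{1/2}\mathbf H(\mathbf H^\top\mathbf D\mathbf H)^{-1/2}$. The constraint $\mathbf Z^\top\mathbf Z=\mathbf I$ then holds automatically.

### 3.1 From the Trace to Weighted K-Means

Let $b(x)$ be the binary vector whose $(i,j)$ entry is $1$ exactly when $\pi_i(x)=j$, and let $\mathbf B$ have these vectors as rows. For a nonempty set $C\subseteq X$, put

$$b(C)=\sum_{x\in C}b(x),\qquad w(C)=\sum_{x\in C}w(x),\qquad \mu(C)=\frac{b(C)}{w(C)}.\tag{2}$$

We call $\mu(C)$ the *centroid* of $C$. Weighted K-means chooses centers $m=(m_1,\dots,m_K)$ to minimize

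$$F(m)=\sum_{x\in X}\min_k\ w(x)\Big\|\frac{b(x)}{w(x)}-m_k\Big\|^2.\tag{3}$$

This is the sum $\sum_x f_{m_1,\dots,m_K}(x)$ of [3].

We say that $m$ *induces* $\pi$ if the members of each cluster of $\pi$ have a nearest center in common. Every $m$ induces some consensus partition: group the instances by nearest center, breaking ties arbitrarily, and split groups if fewer than $K$ are nonempty.

Finally, let $c=\sum_{x\in X}r/w(x)$, which depends only on the basic partitions. The following is [3, Theorem 1], with the equivalence written out in full. Proofs are in the appendices.

**Theorem 1.** *For every consensus partition $\pi$ and all centers $m$,*

$$\sum_{k=1}^K\sum_{x\in C_k}w(x)\Big\|\frac{b(x)}{w(x)}-m_k\Big\|^2=c-T(\pi)+\sum_{k=1}^K w(C_k)\|\mu(C_k)-m_k\|^2.\tag{4}$$

*Moreover, SEC and weighted K-means are equivalent:*

$$\min_m F(m)=c-\max_\pi T(\pi),\tag{5}$$

*and $\pi$ solves (1) if and only if it is induced by a minimizer of $F$. In that case the centroids $m_k=\mu(C_k)$ are such a minimizer.*

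**Remark 1.** At the centroids the last sum in (4) vanishes. Thus the weighted within-cluster error of every partition, optimal or not, equals $c-T(\pi)$. This is the statement calculated in [3, Appendix A]. Also, since $F$ attains its minimum at the centroids of a partition, restricting $m$ to such centroids, as in [3], leaves the equivalence unchanged.

### 3.2 Scope of the Equivalence

Theorem 1, like the original, concerns the two optimization problems. Eigenvector rounding and K-means iterations are heuristics for these problems and need not return the same answer.

One might hope to drop the word "induced" and say that $\pi$ is optimal whenever its centroids minimize $F$. This is false.

**Proposition 2.** *There are basic partitions and a consensus partition $\pi$ such that the centroids of $\pi$ minimize $F$ but $\pi$ does not solve (1).*

**Remark 2.** The partition returned by weighted K-means must therefore be read off from the nearest centers, as it is in Theorem 1.

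## 4 Comparison of Proofs

Each of the three routes uses $\mathbf S=\mathbf B\mathbf B^\top$, and each needs the short passage to nearest centers in order to reach (5). Table 1 lists the remaining steps.

TABLE 1
Steps Needed to Reach the Full Equivalence

| Step | Traces [3], [5] | Substitution [6] | Additivity |
|---|---|---|---|
| Expand a square | matrices | vectors | vectors |
| Build a projector and use its idempotence | yes | no | no |
| Cycle traces and assemble blocks | yes | no | no |
| Substitute the centroid and merge terms | through the projector | yes | no |
| Show separately that centroids are optimal | yes | yes | no |

Relative to the trace proof, all matrix work disappears except reading the definition (1). Relative to the substitution proof, which is already short, the saving is smaller. That proof has two computations, one to find the best center and one to evaluate the cost there. Here both are replaced by the observation that the right side of (7) below is a sum over the members of $C$.

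## 5 Conclusion

We proved the equivalence of SEC and weighted K-means by evaluating one additive set function on instances and on clusters. The resulting identity holds for arbitrary centers, so it yields both the cost of each partition and the optimality of its centroids. The correspondence between optimal solutions follows, including in the presence of ties and unused centers.

## Appendix A
## Proof of Theorem 1

**Proof.** For nonempty $C\subseteq X$, write $a(C)=\|b(C)\|^2/w(C)$.

*The trace.* The inner product $b(x)\cdot b(y)$ counts the basic partitions in which $x$ and $y$ share a label, so $\mathbf S=\mathbf B\mathbf B^\top$. The $k$th column of $\mathbf D^{-1/2}\mathbf Z$ is $\mathbf H_k/\sqrt{w(C_k)}$. Hence the $k$th diagonal entry in (1) is $\|\mathbf B^\top\mathbf H_k\|^2/w(C_k)=a(C_k)$. Since also $\|b(x)\|^2=r$, we have

$$T(\pi)=\sum_{k=1}^K a(C_k),\qquad c=\sum_{x\in X}a(\{x\}).\tag{6}$$

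*Additivity.* For any vector $v$, expanding the square gives

$$g_v(C):=w(C)\Big\|\frac{b(C)}{w(C)}-v\Big\|^2-a(C)=w(C)\|v\|^2-2\,b(C)\cdot v.\tag{7}$$

The right side is additive in $C$, because $w$ and $b$ are. Therefore

$$\sum_{k=1}^K\sum_{x\in C_k}g_{m_k}(\{x\})=\sum_{k=1}^K g_{m_k}(C_k).$$

By (6), this is (4).

*Nearest centers.* Let $T^*=\max_\pi T(\pi)$. Take any $m$ and any $\pi$ induced by it. Apply (4), giving each cluster the nearest center common to its members. The left side is then $F(m)$, so

$$F(m)\ \ge\ c-T(\pi)\ \ge\ c-T^*.\tag{8}$$

Now let $\pi$ solve (1), and let $m$ consist of its centroids. By (4), assigning each instance to its own centroid costs $c-T^*$. By (8), assigning to nearest centers cannot cost less. Thus $m$ induces $\pi$ and $F(m)=c-T^*$, so $m$ minimizes $F$ and (5) holds.

Conversely, if a minimizer of $F$ induces $\pi$, then the two ends of (8) are equal, and so $T(\pi)=T^*$. □

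## Appendix B
## Proof of Proposition 2

**Proof.** Take the orthonormal vectors

$$e_0=\tfrac12(1,1,1,1),\qquad e_1=\tfrac12(1,1,-1,-1),\qquad e_2=\tfrac12(1,-1,1,-1).$$

Place $400$ instances at each of $\pm e_0$, and one *light* instance at each of $\pm e_1,\pm e_2$. Let $r=4$ and $K=3$, and let $\pi_i$ divide the instances by the sign of the $i$th coordinate.

Every basic cluster has $402$ members, so all weights are equal. The $i$th block of $b(x)$ is $(\frac12+x_i,\frac12-x_i)$, where $x_i$ is the $i$th coordinate of $x$. Hence $x\mapsto b(x)/w(x)$ is an affine map that scales all distances equally. Up to a common positive factor, we may therefore compute with ordinary K-means costs on the original points. The bounds below hold for centers in any ambient Euclidean space.

The partition into the copies of $e_0$, the copies of $-e_0$ and the light instances has centroids $e_0,-e_0,0$ and within-cluster error $4$. Suppose some three centers cost less than $4$. Then one lies within $0.1$ of $e_0$, and another lies within $0.1$ of $-e_0$. A light instance assigned to either of these costs at least $(\sqrt2-0.1)^2>1.7$.

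If the third center receives $j\ge1$ light instances with sum $s$, they cost at least $j-\|s\|^2/j$. For $j=0,1,2,3,4$, the total cost is therefore at least

$$6.8,\qquad 5.1,\qquad 1+3.4,\qquad \tfrac83+1.7,\qquad 4,$$

respectively. This is a contradiction, so the centers $e_0,-e_0,0$ are optimal.

Now move one copy of $e_0$ and one copy of $-e_0$ into the light cluster, and call the result $\pi$. The centroids are unchanged, so they still minimize $F$. The within-cluster error rises from $4$ to $6$, so by Remark 1 the partition $\pi$ does not maximize $T$. □
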